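\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\begin{document}
\title[Minimax rates for matrix factorization of time series]{Minimax rates for matrix factorization of time series with any known noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alquier and Marie proved risk bounds for the factorization of $d$ time series of length $T$ into $k$ structured latent series. We determine how far such bounds can be improved. For independent Gaussian noise rows with any known nonsingular covariance, loadings in the unit ball and latent series in any ellipsoid, we compute the minimax risk up to universal constants. It is the larger of the worst-case risks with known loadings and with known latent series, and it is attained by semidefinite programming. For periodic Sobolev smoothness $\beta\geq1$, short memory and $k\leq d\wedge T$, the rate of Alquier and Marie is optimal if and only if $k=O(T^{1/(2\beta+1)})$. Even in this range, under white noise, rank-constrained Fourier projections can lose a factor of order $k^{1/(2\beta+1)}$, however they are tuned. We also find the minimax rate for smooth nonnegative factorization with loadings in the simplex and $2\leq k\leq d$, under short or long memory.
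\end{abstract}
\maketitle

\section{Introduction}

Matrix factorization summarizes a large family of signals by a small dictionary and a matrix of loadings. Nonnegative factorization~\cite{LS} is a well-known instance. With independent noise, its statistical limits are well understood: minimax rates for low-rank matrices are given in~\cite{KLT,RT}, and rates for kernels that are both smooth and of low rank are given, up to logarithms, in~\cite{KR}.

For time series, both the signal and the noise have a temporal structure. Alquier and Marie~\cite{AM} studied the $d\times T$ model $X=UV\Lambda+\varepsilon$. Here $U$ has $k$ columns, the known $\tau\times T$ matrix $\Lambda$ encodes periodicity or smoothness, and the rows of $\varepsilon$ are independent with covariance $\Sigma$. Their bound on the mean squared error is of order $\|\Sigma\|_\op k(d+\tau)/(dT)$ for $\tau$-periodic series. For $\beta$-smooth series and bounded $\|\Sigma\|_\op$, they state the rate
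\[
\frac kT+\psi,\qquad\text{where}\quad \psi=\Big(\frac k{dT}\Big)^{\frac{2\beta}{2\beta+1}}.
\]

The lower bounds we know for such models do not capture the effect of dependence. The one in~\cite{AMR} treats periodic series with the dependent noise set to zero, and the one in~\cite{CF} assumes that the covariance eigenvalues are all of the same order. For a single series in an ellipsoid, on the other hand, linear estimators are nearly minimax in great generality~\cite{DLM,JN18,PWX}. That theory does not cover products $UV$.

The aim of this paper is to fill this gap. Assume that the noise is Gaussian, that $\Sigma$ is known and nonsingular, and that the rows of $U$ and $V$ have norm at most one. We compute the minimax risk, up to universal constants, for all $\Sigma$, $\Lambda$, $d$, $k$ and $T$. The noise need not be stationary, and $\Sigma$ need not commute with $\Lambda^*\Lambda$. The answer is that \emph{estimating both factors is no harder, in the worst case, than estimating one of them when the other is given}. In particular, we get the following rates for $k\leq d$.

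\begin{center}\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|}
\hline
 & rate stated in \cite{AM} & minimax rate\\ \hline
$\tau$-periodic & $\frac{\|\Sigma\|_\op k(d+\tau)}{dT}$ &
$\frac1T\sum_{j\leq k}\lambda_j+\frac k{dT}\sum_{j\leq\tau}\lambda_j$\\ \hline
$\beta$-smooth & $\frac kT+\psi$ &
$\frac1T\min\{k,(kT)^{\frac1{2\beta+2}}\}+\psi$\\ \hline
$\beta$-smooth, simplex loadings & $\frac kT+\psi$ &
$\frac1T(T\log k)^{\frac1{2\beta+2}}+\psi$\\ \hline
\end{tabular}
\end{center}

In the first line, $k\leq\tau$, the amplitude is large, and the $\lambda_j$ are generalized least squares variances. The other lines assume short memory and a periodic Sobolev ball with $\beta\geq1$. The second needs $k\leq T$, and the third $\log k\leq T^{1/(2\beta+1)}\leq k$. The power $T^{-(2\beta+1)/(2\beta+2)}$ in these lines is the usual rate for smoothness $\beta+1/2$. Thus a shared dictionary with simplex loadings gains half a derivative when $d/k$ is large enough, even if $k$ is a large power of $T$. We also treat long memory. We do not address adaptation to unknown $k$, $\Lambda$ or $\Sigma$.

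Section~\ref{s:set} defines the model and the estimator. Section~\ref{s:rates} gives the general theorem and its applications. Section~\ref{s:sel} shows that selecting one rank and one cutoff frequency is not enough to reach the minimax rate. All proofs are in Section~\ref{s:proofs}.

\section{Setting of the problem and notation}\label{s:set}

We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, $|\cdot|$ for the Euclidean norm, $H^*$ for the transpose and $\preceq$ for the positive semidefinite order. We observe
\[
X=M+\varepsilon\in\R^{d\times T},
\]
where, unless stated otherwise, the rows of $\varepsilon$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and $\Sigma$ is known and nonsingular. Given $\Lambda\in\R^{\tau\times T}$ of rank $\tau$, let
\[
\mathcal S(k,\Lambda)=\big\{UV\Lambda:\ U\in\R^{d\times k},\ V\in\R^{k\times\tau},\ \max_i|U_{i,\cdot}|\leq1,\ \max_l|V_{l,\cdot}|\leq1\big\}.
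\]
The loadings are normalized as in \cite[Definition 3.10]{AM}. The latent series, which are the rows of $V\Lambda$, range over an arbitrary centered ellipsoid. The minimax risk of a class $\mathcal S$ is
\[
\mathcal R(\mathcal S)=\inf_{\widehat M}\sup_{M\in\mathcal S}\frac1{dT}\E\|\widehat M-M\|_F^2 .
\]

\begin{example}[Periodic series]\label{e:per}
If $T=p\tau$, take $\Lambda=(I_\tau|\dots|I_\tau)$, or a multiple of it. The case $p=1$ imposes no temporal structure.
\end{example}

\begin{example}[Smooth series]
Let $\Phi$ be the real $T\times T$ Fourier matrix, with rows $1$, $\sqrt2\cos(2\pi t/T)$, $\sqrt2\sin(2\pi t/T),\dots$ ordered by frequency and normalized by $\Phi\Phi^*=TI_T$. Take $\Lambda_\beta=\diag(j^{-\beta})\Phi$. This gives the discrete periodic Sobolev ball, in which the mean is bounded too. For integer $\beta$, the class $\mathcal S(k,\Lambda_\beta)$ is contained in the class $\mathcal S(k,\beta,L)$ of \cite{AM} for some $L=L(\beta)$.
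\end{example}

\subsection{Estimation by convex programming}
Put
\[
\Gamma=(\Lambda\Sigma^{-1}\Lambda^*)^{-1},\qquad A=\Gamma^{-1/2},\qquad B=\Lambda/\sqrt T,\qquad C=BB^*.
\]
If $M=\Theta\Lambda$, then
\[
Y:=X\Sigma^{-1}\Lambda^*\Gamma^{1/2}=\Theta A+Z,
\]
where $Z$ has i.i.d.\ $\mathcal N(0,1)$ entries. Let $\mathcal D$ be the set of powers of two in $[1,k\wedge d]$. Choose $\tau\times T$ matrices $F_0$ and $(F_r)_{r\in\mathcal D}$ attaining
\begin{equation}\label{design}
\rho_*=\min\ \max_{r\in\mathcal D}\ \max\Big\{\|F_0\|_F^2,\ \frac rd\|F_r\|_F^2,\ r\|F_r\|_\op^2,\ \frac kr\|E_r\|_\op^2\Big\},
\end{equation}
where $E_r=B-A(F_0+F_r)$. The filter $F_r$ is designed for singular values of order $\sqrt{dk}/r$. Define a seminorm $\nu$ by
\[
\nu(H)^2=\|HF_0\|_F^2+\max_{r\in\mathcal D}r\|HF_r\|_\op^2,
\]
and let
\begin{equation}\label{est}
\widetilde\Theta\in\arg\min\big\{\nu(Y-\Theta'A):\ \|\Theta'\|_*\leq\sqrt{dk}\big\}.
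\end{equation}
Our estimator $\widehat M$ is a best approximation of $\widetilde\Theta\Lambda$ of rank at most $k$. It requires two semidefinite programs of polynomial size and one singular value decomposition. The form of \eqref{est} is borrowed from the matrix Dantzig selector~\cite{CP} and from polyhedral estimation~\cite{JN20}, where contrasts are also designed by convex optimization.

\section{Minimax rates}\label{s:rates}

\subsection{The general case}
Define
\begin{align*}
\varphi(t)&=\max\{\tr(CQ):\ 0\preceq Q\preceq\Gamma,\ \tr Q\leq t\},\\
\rho_V&=\max_{1\leq r\leq k\wedge d}\ \frac rd\,\varphi\Big(\frac{dk}{r^2}\Big)\qquad(r\text{ an integer}),\\
\rho_U&=\max\big\{\tr(CQ):\ 0\preceq Q\preceq\Gamma,\ \rank Q\leq k,\ \tr(Q^{1/2})\leq\sqrt k\big\}.
\end{align*}

\begin{theorem}\label{main}
There is a universal constant $\mathfrak c$ such that, for all $d,k,T$, all nonsingular $\Sigma$ and all $\Lambda$ of full row rank,
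\[
\frac1{22}(\rho_U\vee\rho_V)\leq\mathcal R(\mathcal S(k,\Lambda))\leq\mathfrak c\,(\rho_U\vee\rho_V).
\]
The lower bound $\rho_U/22$ holds on a subclass where $V$ is fixed, and the lower bound $\rho_V/22$ on a subclass where $U$ is fixed.

The upper bound is attained by $\widehat M$. It remains true, multiplied by $K^2$, if the rows of $\varepsilon$ are only independent and satisfy, for some $K\geq1$,
\begin{equation}\label{subg}
\E\exp\langle\varepsilon_{i,\cdot}\Sigma^{-1/2},x\rangle\leq\exp(K^2|x|^2/2)\qquad(x\in\R^T).
\end{equation}
\end{theorem}

Condition \eqref{subg} covers the centered sub-Gaussian noise of \cite{AM}. The main step of the proof is the deterministic inequality $\rho_*\leq6(\rho_U\vee\rho_V)$. It combines filters for the two subproblems at all scales, with no logarithmic loss.

\subsection{Application: periodic time series}
Let $\lambda_1\geq\dots\geq\lambda_\tau$ be the eigenvalues of $\Lambda\Lambda^*\Gamma$. They are the principal variances of the generalized least squares fit of one series, and they lie between the extreme eigenvalues of $\Sigma$.

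\begin{corollary}\label{c:per}
If $k\leq d\wedge\tau$ and $L^2\geq\tr\Gamma$, then, up to universal constants,
\[
\mathcal R(\mathcal S(k,L\Lambda))\asymp\frac1T\sum_{j\leq k}\lambda_j+\frac k{dT}\sum_{j\leq\tau}\lambda_j .
\]
\end{corollary}

So the periodic and unstructured rates of \cite{AM} are optimal when $\Sigma$ has bounded condition number, as for a fixed stationary AR(1) process. They can be far from optimal otherwise. In Example~\ref{e:per}, let $\varepsilon_{i,t}=\eta_{i,t}-\eta_{i,t-\tau}$ with $\eta$ standard Gaussian white noise. Then $\Sigma$ consists of $\tau$ interleaved copies of the $p\times p$ second difference matrix, whose inverse has entries summing to $p(p+1)(p+2)/12$. Hence $\lambda_j=12/((p+1)(p+2))$ while $\|\Sigma\|_\op\geq2$, and the rate improves by a factor of order $(T/\tau)^2$.

\subsection{Application: time series with smooth trend}

\begin{assumption}\label{a:mem}
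For some $\gamma\in[0,1)$ and $\kappa\geq1$,
\[
\kappa^{-1}\diag\big((T/j)^\gamma\big)\preceq T^{-1}\Phi\Sigma\Phi^*\preceq\kappa\diag\big((T/j)^\gamma\big).
\]
\end{assumption}

We call $\gamma=0$ the short memory case. The next lemma is a weighted inequality of the classical Marcinkiewicz--Zygmund type, which we prove for completeness.

\begin{lemma}\label{l:stat}
Assumption~\ref{a:mem} holds, with $\kappa$ independent of $T$, for stationary noise whose spectral density is bounded above and below by positive multiples of $|\omega|^{-\gamma}$ on $[-\pi,\pi]$.
\end{lemma}

Put $n=T^{1-\gamma}$. In all statements on smooth series, the constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $\beta,\gamma,\kappa$.

\begin{corollary}\label{c:smooth}
Under Assumption~\ref{a:mem}, for $\beta\geq1$ and $k\leq d\wedge T$,
\[
\mathcal R(\mathcal S(k,\Lambda_\beta))\asymp\frac{N_U^{1-\gamma}}n+\Big(\frac k{dn}\Big)^{\frac{2\beta}{2\beta+1-\gamma}},
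\qquad N_U=k\wedge(kn)^{\frac1{2\beta+2-\gamma}}.
\]
\end{corollary}

For $d=k=1$, this is the known rate of regression with long memory~\cite{HH}. For $\gamma=0$, the ratio of $k/T+\psi$ to the minimax risk is of order $1\vee(k^{2\beta+1}/T)^{1/(2\beta+2)}$. It is bounded exactly when $k=O(T^{1/(2\beta+1)})$. At $k=T\leq d$, the bound $k/T+\psi$ does not tend to zero, while the minimax risk is of order $T^{-\beta/(\beta+1)}$.

\subsection{Nonnegative factorization}
The framework of \cite{AM} allows further constraints on the factors. Let $\mathcal S^+(k,\beta)$ be the set of $UV\Lambda_\beta\in\mathcal S(k,\Lambda_\beta)$ such that the rows of $U$ are probability vectors and $V\Lambda_\beta$ has nonnegative entries.

\begin{theorem}\label{nmf}
Under Assumption~\ref{a:mem}, for $\beta\geq1$ and $2\leq k\leq d$,
\[
\mathcal R(\mathcal S^+(k,\beta))\asymp\frac{N_+^{1-\gamma}}n+\Big(\frac k{dn}\Big)^{\frac{2\beta}{2\beta+1-\gamma}},
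\]
where $N_+$ is the largest integer $N\in[1,k]$ with $N^{2\beta+2-\gamma}\leq n\min\{N,\log(ek/N)\}$.
\end{theorem}

Here $k$ may exceed $T$. If $\gamma=0$ and $\log k\leq T^{1/(2\beta+1)}\leq k$, then $N_+\asymp(T\log k)^{1/(2\beta+2)}$. If also $d\geq kT^{1/8}$, the second term can be dropped, and the minimax risk is of order
\[
(\log k)^{\frac1{2\beta+2}}\,T^{-\frac{2\beta+1}{2\beta+2}}.
\]
The upper bound uses Maurey's sampling argument~\cite{Pis}, as do entropy bounds for convex hulls~\cite{Carl} and convex aggregation with a known dictionary~\cite{Tsy}. The estimator for Theorem~\ref{nmf} involves an exhaustive search, and we make no claim of computational efficiency for it.

\section{Limits of model selection}\label{s:sel}

Let $\widehat M_{\tau,r}$ be the least squares estimator among matrices of rank at most $r$ whose rows lie in the span of the first $\tau$ rows of $\Phi$. These are the estimators of \cite{AM} for the Fourier basis when only the rank is constrained. A procedure for selecting $(\tau,r)$ is given in \cite[Section 4]{AM}.

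\begin{proposition}\label{p:sel}
Let $\Sigma=I_T$, and fix $\beta\geq1$ and $k\leq d$.
\begin{enumerate}
\item For $\tau<T$, there is $M\in\mathcal S(k,\Lambda_\beta)$ such that every $M'$ with rows in the span of the first $\tau$ rows of $\Phi$ satisfies $\|M'-M\|_F^2/(dT)\geq k(\tau+1)^{-2\beta}$.
\item There are $M=M_T\in\mathcal S(k,\Lambda_\beta)$ such that, with probability tending to one as $T\to\infty$,
\[
\min_{\tau,r}\frac1{dT}\|\widehat M_{\tau,r}-M\|_F^2\geq\frac1{16}\,k^{\frac1{2\beta+1}}\,\psi .
\]
\end{enumerate}
\end{proposition}

With the cutoff $\tau\asymp(dT/k)^{1/(2\beta+1)}$ of \cite[Corollary 3.11]{AM}, the first part gives an error of order at least $k\psi$. The constant in that corollary must therefore depend on $k$: the bias bound preceding it omits a factor $k$. For large $T$, the minimax risk on $\mathcal S(k,\Lambda_\beta)$ is nevertheless of order $\psi$, by Corollary~\ref{c:smooth}. By the second part, no choice of $(\tau,r)$, even by an oracle, attains it uniformly in $k$.

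\section{Proofs}\label{s:proofs}

\subsection{Additional notation}
Write $\rho=\rho_U\vee\rho_V$. For smooth series, put
\[
g_j=j^{2\beta-\gamma}/n,\qquad N_V=(dn/k)^{\frac1{2\beta+1-\gamma}}.
\]
The second term in Corollary~\ref{c:smooth} and Theorem~\ref{nmf} is then $N_V^{-2\beta}=kN_V^{1-\gamma}/(dn)$. For $\Lambda=\Lambda_\beta$, we have $C=\diag(j^{-2\beta})$, and Assumption~\ref{a:mem} reads
\begin{equation}\label{gam}
\kappa^{-1}\diag(g_j)\preceq\Gamma\preceq\kappa\diag(g_j).
\end{equation}
In Fourier coordinates, the model is
\begin{equation}\label{four}
\bar X:=X\Phi^*/T=\bar M+\xi,\qquad\bar M=UV\diag(j^{-\beta}).
\end{equation}
The loss becomes $d^{-1}\|\cdot\|_F^2$, and the rows of $\xi$ have covariance $\preceq\kappa\diag(j^{-\gamma})/n$.

\subsection{Some lemmas}
The first three lemmas are standard.

\begin{lemma}\label{l:rot}
For every matrix $V$, there is an orthogonal $O$ such that the rows of $OV$ have equal norms.
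\end{lemma}
\begin{proof}
If the squared row norms are not all equal, one is above their mean and another is below. By continuity, a rotation of these two rows brings the first to the mean. Leave that row fixed and repeat.
\end{proof}

Since $UV=(UO^*)(OV)$, the constraint on $V$ in $\mathcal S(k,\Lambda)$ can be replaced by $\|V\|_F^2\leq k$.

\begin{lemma}\label{l:vt}
Suppose that $\mathcal S$ contains $(\Theta_0+\sum_{j=1}^J\theta_j\Theta_j)\Lambda$ for all $\theta\in[-1,1]^J$, and that $\|\sum_{j=1}^Jb_j\Theta_jA\|_F\leq|b|$ for all $b\in\R^J$. Then
\[
\mathcal R(\mathcal S)\geq\frac1{11d}\sum_{j=1}^J\|\Theta_jB\|_F^2 .
\]
\end{lemma}
\begin{proof}
We use the van Trees argument~\cite{GL}. The prior density $\prod_j\cos^2(\pi\theta_j/2)$ has information matrix $\pi^2I$, and the Fisher information of the model is $\preceq I$ by assumption. Each entry $M_{it}$ is a constant plus $\langle b,\theta\rangle$ for some $b$. Let $S$ be the derivative in the direction $b$ of the log density of $(\theta,X)$. Then $\E S^2\leq(1+\pi^2)|b|^2\leq11|b|^2$. Integration by parts gives $\E[(\delta-M_{it})S]=|b|^2$ for every estimator $\delta$ of finite Bayes risk. By Cauchy--Schwarz, $\E(\delta-M_{it})^2\geq|b|^2/11$. Sum over the entries.
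\end{proof}

\begin{lemma}\label{l:max}
Suppose that $\E e^{\langle z,x\rangle}\leq e^{K^2|x|^2/2}$ for all $x$. If the linear maps $L_1,\dots,L_J$ have Frobenius norms at most $a$ and operator norms at most $b$, then
\[
\E\max_j|L_jz|^2\leq K^2(2a^2+4b^2\log J).
\]
\end{lemma}
\begin{proof}
For an independent standard Gaussian vector $g$,
\[
\E e^{|L_jz|^2/(4K^2b^2)}=\E e^{\langle L_jz,g\rangle/(\sqrt2Kb)}\leq\E e^{|L_j^*g|^2/(4b^2)}\leq e^{a^2/(2b^2)},
\]
because $(1-x)^{-1/2}\leq e^x$ on $[0,1/2]$. Sum over $j$ and apply Jensen's inequality.
\end{proof}

We now come to the main step.

\begin{lemma}\label{l:key}
We have $\rho_*\leq6\rho$.
\end{lemma}
\begin{proof}
\emph{Step 1: a filter for the loadings.}
For $r\in\mathcal D$, let $P_r$ be the spectral projector of $A$ on $[r/\sqrt k,2r/\sqrt k)$, with the last interval extended to $+\infty$. Let $P_0$ be the projector on $(0,1/\sqrt k)$. Take singular value decompositions
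\[
P_rA^{-1}B=\sum_{j\in J_r}\sigma_ju_jw_j^*\qquad(r\in\mathcal D),
\]
with $\sigma_j>0$ and disjoint index sets $J_r$. All the $u_j$ are orthonormal. Give $j\in J_r$ the weight $1/r$.

Let $J$ be a set of total weight at most one, so that it has at most $k$ elements. Let $G$ have rows $u_j^*A^{-1}$, $j\in J$, and put $Q=G^*G$. Then $Q\preceq\Gamma$, $\rank Q\leq k$, and
\[
\tr(Q^{1/2})=\|G\|_*\leq\sum_{j\in J}|A^{-1}u_j|\leq\sqrt k .
\]
By the definition of $\rho_U$,
\begin{equation}\label{knap}
\sum_{j\in J}\sigma_j^2=\tr(CQ)\leq\rho .
\end{equation}
Call $j\in J_r$ large if $\sigma_j^2>\rho/r$. Suppose that the large indices had total weight at least one. List them by nonincreasing weight. As the weights are powers of $1/2$, some initial segment has weight exactly one, which contradicts \eqref{knap}. So \eqref{knap} applies to the set of all large indices, and
\[
F_0:=\sum_{j\text{ large}}\sigma_ju_jw_j^*\quad\text{satisfies}\quad\|F_0\|_F^2\leq\rho .
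\]

Put $B'=B-AF_0$. Then $\|P_rA^{-1}B'\|_\op^2\leq\rho/r$ for $r\in\mathcal D$. For a unit vector $u$ in the range of $P_0$, the matrix $kuu^*$ is admissible in the definition of $\rho_U$. Hence $\|P_0B'\|_\op^2=\|P_0B\|_\op^2\leq\rho/k$. Let $\Pi_r=\sum_{s\in\mathcal D,\,s\geq r}P_s$. Since the projectors have orthogonal ranges,
\begin{equation}\label{split}
\|\Pi_rA^{-1}B'\|_\op^2\leq\frac{2\rho}r,\qquad
\|(I-\Pi_r)B'\|_\op^2\leq\frac\rho k+\sum_{s\in\mathcal D,\,s<r}\frac{4s^2}k\,\frac\rho s\leq\frac{4\rho r}k .
\end{equation}

\emph{Step 2: filters for the dictionary.}
We use the classical duality for linear estimation (see \cite{JN18,PWX}). By the convex--concave minimax theorem,
\begin{multline*}
\min_H\big\{\|H\|_F^2+t\|B-AH\|_\op^2\big\}\\
=\max_{Q\succeq0,\ \tr Q\leq t}\ \min_H\big\{\|H\|_F^2+\tr\big((B-AH)^*Q(B-AH)\big)\big\}.
\end{multline*}
The inner minimum is $\tr(CQ')$, where
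\[
Q'=Q-Q(Q+\Gamma)^{-1}Q=\Gamma-\Gamma(Q+\Gamma)^{-1}\Gamma\succeq0 .
\]
As $Q'\preceq Q$ and $Q'\preceq\Gamma$, it is at most $\varphi(t)$. For $t=dk/r^2$, we have $\varphi(t)\leq d\rho/r$. So we can write $B=AH_r+R_r$ with
\[
\|H_r\|_F^2\leq d\rho/r,\qquad\|R_r\|_\op^2\leq\rho r/k .
\]

\emph{Step 3: combining the filters.}
Set
\[
F_r=\Pi_r(H_r-F_0)=\Pi_rA^{-1}(B'-R_r).
\]
The first expression and $r\leq d$ give $\|F_r\|_F^2\leq4d\rho/r$. The second, with \eqref{split} and $\|\Pi_rA^{-1}\|_\op\leq\sqrt k/r$, gives $\|F_r\|_\op^2\leq(\sqrt2+1)^2\rho/r\leq6\rho/r$. Finally,
\[
E_r=B'-AF_r=(I-\Pi_r)B'+\Pi_rR_r,
\]
so $\|E_r\|_\op^2\leq5\rho r/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\emph{Lower bound with $V$ fixed.}
Let $Q$ attain $\rho_U$. Write $Q=G^*G$, where $G$ has $k$ orthogonal rows $q_jv_j$ with $q_j\geq0$ and $|v_j|=1$. Then $0<s:=\sum_jq_j\leq\sqrt k$ and $\|GA\|_\op\leq1$. Let $V$ have rows $\sqrt{sq_j}\,v_j$, so that $\|V\|_F^2=s^2\leq k$. For $\theta\in[-1,1]^{d\times k}$, put $U_{ij}=\theta_{ij}\sqrt{q_j/s}$. The rows of $U$ have norm at most one, and $UV=\theta G$. The rotation of $V$ given by Lemma~\ref{l:rot} does not depend on $\theta$. Lemma~\ref{l:vt} gives the lower bound $\|GB\|_F^2/11=\rho_U/11$.

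\emph{Lower bound with $U$ fixed.}
Let $r$ and $Q$ attain $\rho_V$. Write $Q=G^*G$, where $G$ is square with orthogonal rows. Again $\|GA\|_\op\leq1$. By Lemma~\ref{l:rot}, there is $P\in\R^{d\times r}$ with $P^*P=I_r$ and all squared row norms equal to $r/d$. Put $h=\lfloor k/r\rfloor$. Let $U$ consist of $h$ copies of $\sqrt{d/(rh)}\,P$ side by side. For $\theta\in[-1,1]^{r\times\tau}$, let $V$ consist of $h$ stacked copies of $r(dk)^{-1/2}\theta G$. Complete both with zeros. Since $|\theta_{l,\cdot}G|^2\leq\tr Q\leq dk/r^2$, all rows of $U$ and $V$ have norm at most one. Moreover,
\[
UV=\sqrt{hr/k}\;P\theta G,\qquad 1/2\leq hr/k\leq1 .
\]
Lemma~\ref{l:vt} gives the lower bound $r\tr(CQ)/(22d)=\rho_V/22$.

\emph{Upper bound.}
Assume \eqref{subg}, which holds with $K=1$ in the Gaussian case. The matrix $\Theta=UV$ satisfies $\|\Theta\|_*\leq\|U\|_F\|V\|_F\leq\sqrt{dk}$. Thus $\Delta=\widetilde\Theta-\Theta$ satisfies
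\[
\nu(\Delta A)\leq2\nu(Z),\qquad\|\Delta\|_*\leq R:=2\sqrt{dk}.
\]
Let $m=k\wedge d$, and let $P$ be the projector on the column space of $\widehat M-M$. Its rank is at most $2m$. Expanding $\|\widehat M-\widetilde\Theta\Lambda\|_F^2\leq\|\Delta\Lambda\|_F^2$ gives $\|\widehat M-M\|_F^2\leq2\langle\widehat M-M,P\Delta\Lambda\rangle$, so
\[
T^{-1}\|\widehat M-M\|_F^2\leq4\|P\Delta B\|_F^2 .
\]
Let $s_l$ be the nonzero singular values of $P\Delta$, with left singular vectors $u_l$. Put $x_l=u_l^*\Delta$, so that $|x_l|=s_l$ and $\sum_ls_l\leq R$. Let $r_l$ be the largest element of $\mathcal D$ not exceeding $R/s_l$. Then
\[
\sum_l\frac1{r_l}\leq\sum_l\Big(\frac2m+\frac{2s_l}R\Big)\leq6,\qquad\sum_lr_ls_l^2\leq R^2=4dk .
\]
For each $l$, decompose $B=AF_0+AF_{r_l}+E_{r_l}$ with the filters of \eqref{design}. This gives
\begin{align*}
\|P\Delta B\|_F^2=\sum_l|x_lB|^2
&\leq3\Big(\|\Delta AF_0\|_F^2+6\max_{r}r\|\Delta AF_r\|_\op^2+4d\rho_*\Big)\\
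&\leq72\,\nu(Z)^2+12d\rho_* .
\end{align*}

The matrix $\Sigma^{-1/2}\Lambda^*\Gamma^{1/2}$ has orthonormal columns, so $Z$, viewed as a vector, satisfies the hypothesis of Lemma~\ref{l:max}. Hence $\E\|ZF_0\|_F^2\leq2K^2d\rho_*$. Now apply that lemma to the maps $Z\mapsto\sqrt r\,u^*ZF_r$, where $r\in\mathcal D$ and $u$ ranges over a $1/2$-net of the unit sphere of $\R^d$ with at most $5^d$ points. We can take $a^2=d\rho_*$, $b^2=\rho_*$ and $\log J\leq3d$. Passing from the net to the sphere costs a factor four, so
\[
\E\max_rr\|ZF_r\|_\op^2\leq56K^2d\rho_* .
\]
The risk of $\widehat M$ is therefore at most a universal multiple of $K^2\rho_*$, and Lemma~\ref{l:key} completes the proof.\qed

\subsection{Proof of Corollary~\ref{c:per}}
Replacing $\Lambda$ by $L\Lambda$ replaces $(C,\Gamma)$ by $(L^2C,\Gamma/L^2)$. Every $0\preceq Q\preceq\Gamma/L^2$ has $\tr Q\leq1\leq dk/r^2$. If its rank is at most $k$, it also has $\tr(Q^{1/2})\leq\sqrt k$. So the trace constraints are inactive, and $\rho_V=k\tr(C\Gamma)/d$. Write $Q=L^{-2}\Gamma^{1/2}P\Gamma^{1/2}$ with $0\preceq P\preceq I$ and $\rank P\leq k$. Ky Fan's maximum principle gives $\rho_U=T^{-1}\sum_{j\leq k}\lambda_j$.\qed

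\subsection{Proof of Lemma~\ref{l:stat}}
Let $\hat x(\omega)=\sum_tx_te^{-it\omega}$. For integers $a\geq0$, put
\[
I_a=\{\omega\in[-\pi,\pi]:\ 2^a\leq1+T|\omega|/(2\pi)<2^{a+1}\},
\]
and let $x_a$ be the projection of $x$ on the $O(2^a)$ Fourier vectors with frequencies in $I_a$. If $|a-b|\geq2$, then $I_a$ and $I_b$ are at circular distance $\gtrsim2^{a\vee b}/T$. The transform of each of these unit vectors is then $O(\sqrt T2^{-(a\vee b)})$ on $I_b$. By Cauchy--Schwarz,
\[
\int_{I_b}|\hat x_a|^2\lesssim2^{-|a-b|}|x_a|^2 .
\]
This also holds for $|a-b|\leq1$, by Parseval's identity. For $\alpha=\pm\gamma$, Young's convolution inequality gives
\[
\int|\hat x|^2|\omega|^{-\alpha}\lesssim\sum_b\Big(\sum_a2^{-\frac{1-\gamma}2|a-b|}(T2^{-a})^{\alpha/2}|x_a|\Big)^2\lesssim\sum_a(T2^{-a})^\alpha|x_a|^2=:q_\alpha(x).
\]
The case $\alpha=\gamma$ is the required upper bound. For the lower bound, take $y=\sum_a(T2^{-a})^\gamma x_a$, so that $\langle x,y\rangle=q_{-\gamma}(y)=q_\gamma(x)$. By Parseval and Cauchy--Schwarz,
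\[
q_\gamma(x)^2\lesssim\int|\hat x|^2|\omega|^{-\gamma}\int|\hat y|^2|\omega|^{\gamma}\lesssim q_\gamma(x)\int|\hat x|^2|\omega|^{-\gamma}.
\]
This is the required lower bound.\qed

\subsection{Proof of Corollary~\ref{c:smooth}}
Both $\rho_U$ and $\rho_V$ are monotone in $\Gamma$, and grow by at most a factor $\kappa$ when $\Gamma$ is multiplied by $\kappa$. By \eqref{gam}, we may assume that $\Gamma=\diag(g_j)$, so that $C\Gamma=\diag(j^{-\gamma})/n$. Let $\Gamma_N$ be obtained from $\Gamma$ by keeping the entries with $j\leq N$. For $1\leq N\leq T$,
\[
\tr(C\Gamma_N)\asymp\frac{N^{1-\gamma}}n,\qquad\tr\Gamma_N\leq\frac{N^{2\beta+1-\gamma}}n,\qquad\big(\tr\Gamma_N^{1/2}\big)^2\leq\frac{N^{2\beta+2-\gamma}}n .
\]
Taking $Q=\Gamma_{N_U}$ gives $\rho_U\gtrsim N_U^{1-\gamma}/n$. Conversely, let $Q$ be admissible for $\rho_U$. Ky Fan's principle gives $\tr(CQ)\lesssim k^{1-\gamma}/n$. If $C'$ keeps the entries of $C$ with $j>N$, then
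\[
\tr(C'Q)\leq\|C'Q^{1/2}\|_\op\tr(Q^{1/2})\leq\sqrt k\,\|C'\Gamma C'\|_\op^{1/2}\leq\sqrt{k/n}\,N^{-\beta-\gamma/2},
\]
while $\tr((C-C')Q)\lesssim N^{1-\gamma}/n$. These two bounds agree at $N=(kn)^{1/(2\beta+2-\gamma)}$. Hence $\rho_U\asymp N_U^{1-\gamma}/n$.

Next, for $t\geq1$,
\[
\varphi(t)\lesssim\min_{N\geq1}\big\{N^{1-\gamma}/n+tN^{-2\beta}\big\}\lesssim n^{-1}(nt)^{\frac{1-\gamma}{2\beta+1-\gamma}}.
\]
The exponent is at most $1/2$, so the resulting bound on $r\varphi(dk/r^2)$ is largest at $r=k$. Thus $\rho_V\lesssim N_V^{-2\beta}$. If $N_V\leq T$, the choice $r=k$, $Q=\Gamma_{N_V}$ gives the reverse inequality. If $N_V>T$, then $N_V^{-2\beta}\leq1/n\lesssim\rho_U$.\qed

\subsection{Proof of Theorem~\ref{nmf}}
\emph{Lower bound.}
If $|v|\leq1$, the entries of $v\Lambda_\beta$ are bounded in absolute value by $(2\sum_jj^{-2})^{1/2}\leq2$. Replacing each row $v$ of $V$ by $(v+2e_1)/3$ therefore makes $V\Lambda_\beta$ nonnegative and preserves the norm constraint. As the rows of $U$ sum to one, this only translates $UV$ and divides it by three. So we may ignore the sign constraint on $V\Lambda_\beta$ when applying Lemma~\ref{l:vt}, at the cost of a factor nine.

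Let $N=N_+$ and
\[
b=1\vee\big(N\wedge\lfloor\log_2(k/N)\rfloor\big),\qquad s=1\vee\lfloor N/(2b)\rfloor .
\]
Then $s2^b\leq k$, $N/4\leq sb\leq N\leq T$ and $b\gtrsim\min\{N,\log(ek/N)\}$. Split the first $sb$ coordinates into $s$ blocks of length $b$. Include among the rows of $V$ the $s2^b$ vectors with entries $\pm b^{-1/2}$ on one block and zero elsewhere. Averaging over the blocks shows that their convex hull contains the cube $[-h,h]^{sb}$, where
\[
h^2=\frac1{s^2b}\geq\frac b{N^2}\gtrsim\frac{N^{2\beta-\gamma}}n=g_N .
\]
So, for a small constant $c>0$, we can realize $(UV)_{ij}=c\,\theta_{ij}\sqrt{g_j}\,\mathbf 1_{j\leq sb}$ for arbitrary $\theta_{ij}\in[-1,1]$. Lemma~\ref{l:vt} and \eqref{gam} give a lower bound of order $N^{1-\gamma}/n$.

If $N_V>T$, this already dominates $N_V^{-2\beta}$. Otherwise, let the rows of $U$ be coordinate vectors, each used $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$ times. Put $V_{lj}=c\,\theta_{lj}\sqrt{kg_j/d}\,\mathbf 1_{j\leq N_V}$. These rows have norm at most $c$, and Lemma~\ref{l:vt} gives a lower bound of order $kN_V^{1-\gamma}/(dn)$.

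\emph{Upper bound.}
If $N_+=k$, then $k\leq T$ and Corollary~\ref{c:smooth} suffices. Otherwise, let $N=N_++1\leq k$, $\ell=\log(ek/N)\geq1$ and $s=\lfloor N/\ell\rfloor$. By maximality of $N_+$,
\begin{equation}\label{maxi}
(N\wedge\ell)N^{-2\beta-1}\leq N^{1-\gamma}/n .
\end{equation}
We work in the model \eqref{four}. Estimate the columns $j<N$ by the observations, with risk $\lesssim N^{1-\gamma}/n$. Among the other columns, estimate those with $j>N_V$ by zero. This costs at most $N_V^{-2\beta}$, because the rows of $UV$ have norm at most one. Write the remaining block, if any, as $X'=UW+\xi'$. The rows of $W$ have norm at most $N^{-\beta}$.

Let $\mathcal U$ be the set of $d\times k$ matrices whose rows are averages of $s$ coordinate vectors, repetitions allowed. If $s=0$, let $\mathcal U=\{0\}$. For $s\geq1$, we have $s\geq N/(2\ell)$, so
\[
\log\#\mathcal U\leq ds\log(2ek/s)\leq d\,\frac N\ell\big(\ell+\log(4\ell)\big)\leq3dN .
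\]
For each row of $U$, average $s$ independent coordinate vectors drawn from that probability vector. The expected squared error in the corresponding row of $UW$ is at most $N^{-2\beta}/s$. By \eqref{maxi}, some $U_0\in\mathcal U$ therefore satisfies
\[
\|(U-U_0)W\|_F^2\leq dN^{-2\beta}/(s\vee1)\leq2dN^{1-\gamma}/n .
\]
This also holds when $s=0$.

Let $\widehat H$ be the least squares fit to $X'$ among the matrices $U'W'$ with $U'\in\mathcal U$ and $W'$ arbitrary. Comparing it with $U_0W$ gives $\|\widehat H-U_0W\|_F^2\leq2\langle X'-U_0W,\widehat H-U_0W\rangle$, so
\[
\|\widehat H-U_0W\|_F\leq2\|(U-U_0)W\|_F+2\max_{U'\in\mathcal U}\|P_{U'}\xi'\|_F ,
\]
where $P_{U'}$ projects on the span of the columns of $U'$ and $U_0$. Its rank is at most $2k$. The row covariance of $\xi'$ has trace $\lesssim N_V^{1-\gamma}/n$ and operator norm $\lesssim N^{-\gamma}/n$. By Lemma~\ref{l:max},
\[
\E\max_{U'}\|P_{U'}\xi'\|_F^2\lesssim kN_V^{1-\gamma}/n+dN^{1-\gamma}/n .
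\]
Divide by $d$ and add the three blocks.\qed

\subsection{Proof of Proposition~\ref{p:sel}}
For (1), let all entries of $U$ equal $k^{-1/2}$ and all rows of $V$ equal $e_{\tau+1}$. Every entry of column $\tau+1$ of $\bar M$ is then $\sqrt k(\tau+1)^{-\beta}$.

For (2), let $N=\lfloor(dT)^{1/(2\beta+1)}\rfloor$, with $T$ so large that $k<N\leq T$. Put
\[
U_{il}=\tfrac12(\mathbf 1_{l=1}+\mathbf 1_{l=i}),\qquad V_{lj}=\tfrac12\big(\mathbf 1_{j=l}+\sqrt k\,\mathbf 1_{l=1,\,j=N}\big).
\]
The rows of $U$ have norm at most one and $\|V\|_F^2=k/2$. So $M=UV\Lambda_\beta\in\mathcal S(k,\Lambda_\beta)$ by Lemma~\ref{l:rot}. We distinguish three cases.

If $\tau<N$, column $N$ of $\bar M$ is estimated by zero. Its entries are at least $\sqrt kN^{-\beta}/4$, so the loss is at least $kN^{-2\beta}/16$.

If $r<k$, the loss is bounded below by a positive number independent of $T$. Indeed, the first $k$ columns of $\bar M$ form a fixed matrix of rank $k$.

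If $\tau\geq N$ and $r\geq k$, the first $N$ columns are estimated by $P\bar X_{\leq N}$, where $P$ is a data-dependent orthogonal projector of rank at least $k$. Then
\[
\|P\bar X_{\leq N}-\bar M_{\leq N}\|_F^2\geq\|P\xi_{\leq N}\|_F^2\geq k\,\lambda_{\min}(\xi_{\leq N}\xi_{\leq N}^*).
\]
The entries of $\xi$ are i.i.d.\ $\mathcal N(0,1/T)$, so $(T/N)\xi_{\leq N}\xi_{\leq N}^*\to I_d$ in probability. With probability tending to one, the loss is thus at least $kN/(2dT)$ for all these pairs $(\tau,r)$ at once.

For large $T$, each of the three bounds is at least $k(dT)^{-2\beta/(2\beta+1)}/16$, which equals $k^{1/(2\beta+1)}\psi/16$.\qed

\end{document}
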